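# Communication Complexity of Nash Equilibrium Computation in Subnetwork Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to one logarithmic factor, how many communication steps are needed to compute an $\varepsilon$-Nash equilibrium of a high-dimensional nonsmooth zero-sum game between two subnetworks. Subgradient algorithms use order $\varepsilon^{-2}$ steps. In distributed convex optimization, extra local computation is known to reduce this to $\varepsilon^{-1}$. We prove that subnetwork games admit no such reduction: every algorithm needs order $\varepsilon^{-2}/\ln(1/\varepsilon)$ traversals of the network. This holds even if each agent knows its convex-concave objective function completely, computes without limit, randomizes, and sends messages of any length polynomial in the dimension. More precisely, let $R$ be the radius of the constraint sets, and let $L$ and $M$ bound the slopes of the local functions in the agents' own variable and in the opposing variable. We show that the optimal number of traversals is $\min\{MR/\varepsilon,(LR/\varepsilon)^2\}$, up to that logarithm. Finally, we show that the quadratic bound persists for $M=L$ when the local functions have prescribed curvature only in their own variable.

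## I. Introduction

Many decision problems in engineering and machine learning are solved by networks of agents, each of which holds part of the data. Communication in such networks is often much more expensive than computation. It is therefore important to know how many communication steps a task requires.

Distributed convex optimization [3] is the basic cooperative task of this kind. Its adversarial counterpart is the subnetwork zero-sum game, introduced by Gharesifard and Cortés [2]. Two subnetworks hold different decompositions of one convex-concave function, which the first minimizes and the second maximizes. Lou, Hong, Xie, Shi and Johansson [1] proved the convergence of a distributed subgradient algorithm for nonsmooth games over switching graphs. A no-regret version was studied in [5].

Subgradient algorithms communicate once per iteration and take order $\varepsilon^{-2}$ iterations to reach accuracy $\varepsilon$. In distributed optimization most of this communication can be avoided. Order $\varepsilon^{-1}$ steps suffice when the agents solve local subproblems between steps [7], [8]. The same saving is available for a sum of convex-concave functions whose full subgradients are bounded [9]. In a game, however, the natural conditions on an agent's function concern only the variable that its own side controls. For instance, the boundedness assumption stated in [1] involves only that variable.

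Existing lower bounds do not decide whether the saving extends to such games. The classical $\varepsilon^{-2}$ bound [13] counts subgradient evaluations and does not constrain an agent that knows its function. Lower bounds on communication steps were obtained for optimization in [6], [7], for decentralized smooth saddle-point problems in [10], [11], and for two players with separate gradient oracles in [12]. These bounds restrict how the algorithm may form its iterates, and they grow no faster than $\varepsilon^{-1}$. The unrestricted model of [14] counts bits and not steps. We know of no earlier result showing that subnetwork games need more than order $\varepsilon^{-1}$ steps.

In this paper, we settle this question without restricting the form of the algorithm. Our contributions are the following.

- Under the assumptions stated in [1], we prove that every algorithm needs order $\varepsilon^{-2}/\ln(1/\varepsilon)$ traversals of the network. Subnetwork games are thus almost quadratically harder than distributed optimization, and the subgradient method is nearly optimal in communication.
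- We identify the parameter responsible for the separation, namely the slope $M$ of the local functions in the opposing variable. We determine the complexity for every $M\ge L$, up to one logarithmic factor.
- We show that bounding this slope does not help unless the local functions also have the correct curvature in the opposing variable.

The upper bounds follow from standard methods [4], [17], [18]. The lower bounds reduce from pointer jumping, whose analysis is due to Nisan and Wigderson [15]. We represent strategies by flows on a tree, as in the sequence form [16], and score two paths at their first disagreement, an idea familiar from refereed games [19]. The new ingredient is a pair of convex-concave correction terms. They cancel the large slopes of this score and can be assigned to the agents in two different ways.

Section II collects preliminaries, and Section III formulates the problem. The results are stated in Section IV and proved in Section V. Section VI contains examples, and Section VII concludes.

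*Notations:* $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $(a)_+=\max\{a,0\}$. The symbol $O(a)$ stands for a scalar or vector whose norm is at most an absolute constant times $a$.

## II. Preliminaries

This section fixes the terminology on graphs, convex functions and equilibria.

### A. Graph Theory

Let $\mathcal V=\mathcal V_1\cup\mathcal V_2$ be a set of $n$ agents, divided into two disjoint subnetworks. At step $k=0,1,\dots$, messages travel along the arcs of a digraph $\mathcal G(k)$ on $\mathcal V$. A *route* during a time interval is a path whose successive arcs belong to $\mathcal G(k_1),\dots,\mathcal G(k_r)$, for some $k_1<\dots<k_r$ in that interval.

The graph sequence has *flooding time* $D$ if, for every $k$, there is a route from each agent to each other agent during $[k,k+D)$.

It has *delay* $\Delta\ge1$ if there are disjoint pairs $\mathcal A=\{i_A,j_A\}$ and $\mathcal B=\{i_B,j_B\}$, with $i_A,i_B\in\mathcal V_1$ and $j_A,j_B\in\mathcal V_2$, such that no route leads from $\mathcal B$ to $\mathcal A$ during any of the intervals $[s\Delta,(s+1)\Delta-1)$, $s=0,1,\dots$.

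If both subnetworks have at least two agents, then every graph sequence has delay $1$.

### B. Convex Analysis

Let $\varphi$ be convex and $L$-Lipschitz on a compact convex set $X$. Then $\min_{x'\in X}\{\varphi(x')+L|x-x'|\}$ is a convex $L$-Lipschitz extension of $\varphi$ to the whole space. Hence $\varphi$ has a subgradient of norm at most $L$ at every point of $X$.

### C. Saddle Point and Nash Equilibrium

A function $U(x,y)$ is *convex-concave* if it is convex in $x$ and concave in $y$. A continuous convex-concave function on a product $X\times Y$ of nonempty compact convex sets has a saddle point [20]. Define
$$
\operatorname{Gap}(x,y)=\max_{y'\in Y}U(x,y')-\min_{x'\in X}U(x',y).
$$
The Nash equilibria of the zero-sum game are the pairs with zero gap. A pair with gap at most $\varepsilon$ is an *$\varepsilon$-Nash equilibrium*.

## III. Distributed Nash Equilibrium Computation

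This section describes the games and the admissible algorithms.

Agent $i\in\mathcal V_1$ holds a function $f_i$, and agent $j\in\mathcal V_2$ holds a function $g_j$, such that
$$
U(x,y)=\sum_{i\in\mathcal V_1}f_i(x,y)=\sum_{j\in\mathcal V_2}g_j(x,y),\qquad (x,y)\in X\times Y .
$$
We always make the following two assumptions.

**A1** *(Constraint Sets)* $X\subset\mathbb R^{m_1}$ and $Y\subset\mathbb R^{m_2}$ are nonempty, compact and convex. Each lies in the ball of radius $R$ about the origin.

**A2** *(Own Variable)* Each $f_i(\cdot,y)$ is convex and $L_i$-Lipschitz, and each $g_j(x,\cdot)$ is concave and $L_j$-Lipschitz. In each subnetwork these constants sum to at most $L$.

By **A2**, $U$ is convex-concave and $L$-Lipschitz in each variable. The next two assumptions are optional.

**A3** *(Opposing Curvature)* Each $f_i(x,\cdot)$ is concave, and each $g_j(\cdot,y)$ is convex.

**A4** *(Opposing Slope)* Each $f_i(x,\cdot)$ is $M_i$-Lipschitz, and each $g_j(\cdot,y)$ is $M_j$-Lipschitz. In each subnetwork these constants sum to at most $M$, where $M\ge L$.

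*Remark 3.1:* The hypotheses on the local functions stated in [1] correspond to **A2** and **A3**. The estimates in its convergence proofs use **A2** and **A4**. We prove a nearly quadratic lower bound for each of these two combinations.

Each agent knows its label and its own function completely. All agents know $X$, $Y$, the constants above and the entire graph sequence, and they share a random string. At each step an agent may send a different $B$-bit message along each outgoing arc. Its messages and its output are arbitrary functions of its knowledge and of the messages received at earlier steps.

**Definition 3.1:** An algorithm *solves a game to accuracy $\varepsilon$ in $t$ steps* if the following holds with probability at least $2/3$. After $t$ steps, the agents output points $x_i\in X$, $i\in\mathcal V_1$, and $y_j\in Y$, $j\in\mathcal V_2$, with $\operatorname{Gap}(x_i,y_j)\le\varepsilon$ for all $i,j$.

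Throughout the paper, $Q=LR/\varepsilon$.

## IV. Main Results

We first record what known methods achieve (Section IV.A). We then show that they are essentially optimal, both with **A3** (Section IV.B) and without it (Section IV.C).

### A. Upper Bounds

**Theorem 4.1:** Suppose **A1** and **A2** hold, the graph sequence has flooding time $D$, and $Q\ge1$.

(i) A deterministic algorithm solves every such game to accuracy $\varepsilon$ in $D\lceil144Q^2\rceil$ steps, with $B=O(n(m_1+m_2)\ln(2nQ))$.

(ii) If **A3** and **A4** also hold, then $D\lceil15MR/\varepsilon\rceil$ steps suffice, with $B=O(n(m_1+m_2)\ln(2nMR/\varepsilon))$.

See Section V.B for the proof.

*Remark 4.1:* Part (i) is the saddle-point subgradient method [4]. Part (ii) is the splitting method of [17], with an averaged analysis of the type given in [18]. We claim no novelty for either. They are included so that the upper and lower bounds refer to the same model.

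### B. Convex-Concave Local Functions

The following theorem is our main result.

**Theorem 4.2:** There are absolute constants $c,C>0$ with the following property. Suppose the graph sequence has delay $\Delta$, $B\ge1$, $M\ge L$, and
$$
Q\ge C,\qquad m_1,m_2\ge C\,Q^8\ln(Qn\Delta B).\tag{1}
$$
Then there are sets $X,Y$ and a finite family of games on them that satisfy **A1**–**A4** and have strictly convex-concave $U$. Any algorithm that solves every game of this family to accuracy $\varepsilon$ in $t$ steps has
$$
t\ \ge\ c\,\Delta\,\min\Big\{\frac{MR}{\varepsilon},\ \frac{Q^2}{\ln Q}\Big\}.
$$

See Section V.C for the proof.

*Remark 4.2:* Suppose $\Delta$ and $D$ have the same order, as in Examples 6.1 and 6.2 below. Then Theorems 4.1 and 4.2 agree up to a constant when $M\le LQ/\ln Q$, and up to a factor $O(\ln Q)$ for all $M$. Since $B$ enters (1) only through its logarithm, the messages may be far longer than a strategy vector.

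*Remark 4.3:* In [1] the local functions are defined on the whole space. This makes no difference here. Indeed,
$$
\min_{x'\in X}\max_{y'\in Y}\{f_i(x',y')+L_i|x-x'|-M_i|y-y'|\}
$$
is a convex-concave extension of $f_i$ with the same Lipschitz constants, and $g_j$ extends in the same way.

### C. Lipschitz Local Functions

The quadratic regime of Theorem 4.2 requires a large $M$. Without **A3**, it occurs already for $M=L$.

**Theorem 4.3:** Suppose the graph sequence has delay $\Delta$ and (1) holds. Then there is a finite family of games satisfying **A1**, **A2** and **A4** with $M=L$, and with strictly convex-concave $U$, for which every algorithm needs at least $c\,\Delta\,Q^2/\ln Q$ steps.

See Section V.D for the proof.

*Remark 4.4:* When $\Delta$ and $D$ have the same order, the three theorems give the following complexities.

| Assumptions besides **A1** | Order of the optimal number of steps |
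|---|---|
| **A2** | between $DQ^2/\ln Q$ and $DQ^2$ |
| **A2**, **A3** | between $DQ^2/\ln Q$ and $DQ^2$ |
| **A2**, **A4** with $M=L$ | between $DQ^2/\ln Q$ and $DQ^2$ |
| **A2**, **A3**, **A4** with $M=L$ | $DQ$ |

## V. Proofs

We begin with the lemmas from which the hard games are built, and then prove the three theorems.

### A. Supporting Lemmas

Fix an even integer $N\ge4$ and consider the complete $K$-ary tree of depth $N$ with root $o$. Write $w^-$ for the parent of $w$. Let $W_1$ be the set of nodes of odd depth, and $W_2$ the set of nodes of positive even depth.

For $\ell=1,2$, a *pointer map* $\sigma_\ell$ selects one child $\sigma_\ell(v)$ of each node $v$ whose children lie in $W_\ell$. Deleting the unselected children and their descendants leaves a subtree $T_\ell$. The intersection $T_1\cap T_2$ is a single path $\pi=(\pi_0,\dots,\pi_N)$ from the root to a leaf.

The first lemma is a version of the pointer-jumping bound of [15].

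**Lemma 5.1:** Let $\sigma_1,\sigma_2$ be independent and uniform, and let party $\ell$ know $\sigma_\ell$. Consider a deterministic protocol with $N-1$ rounds, in each of which both parties simultaneously send $\beta$ bits. If $24\beta N^3\le K\le2^\beta$, then any function of the transcript equals $\pi_N$ with probability at most $1/2$.

*Proof:* Let $\mathsf V_j$ consist of the first $j$ rounds and of $\pi_0,\dots,\pi_j$. Let $\delta_j$ be the expected total variation distance between the law of $\pi_{j+1}$ given $\mathsf V_j$ and the uniform law on the children of $\pi_j$. Then $\delta_0=0$.

Fix $1\le j\le N-1$, and suppose by symmetry that $\pi_{j+1}=\sigma_2(\pi_j)$. Let $\mathsf W$ consist of $\mathsf V_{j-1}$ and the $j$-th message of party 2. Each item of $\mathsf W$ is determined by earlier items and one party's input. Hence $\sigma_1$ and $\sigma_2$ are independent given $\mathsf V_{j-1}$, and also given $\mathsf W$. Consequently, $\pi_j$ has the same law given $\mathsf W$ as given $\mathsf V_{j-1}$, and $\sigma_2$ has the same law given $\mathsf V_j$ as given $\mathsf W$.

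For a child $v$ of $\pi_{j-1}$, let $\tau_v\in[0,1]$ be the distance from uniform of the law of $\sigma_2(v)$ given $\mathsf W$. Then
$$
\delta_j=\mathbb E\,\tau_{\pi_j}\le\delta_{j-1}+\mathbb E\,\frac1K\sum_v\tau_v .
$$
Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure give $2\,\mathbb E\sum_v\tau_v^2\le I(\sigma_2;\mathsf W)$. This mutual information is at most $3\beta N$, because $\mathsf W$ takes at most $2^{2\beta N}K^N$ values. By the Cauchy–Schwarz inequality,
$$
\delta_j\le\delta_{j-1}+\sqrt{3\beta N/(2K)}\le\delta_{j-1}+1/(4N).
$$
The probability of guessing $\pi_N$ is therefore at most $1/K+\delta_{N-1}\le1/2$. $\square$

We next construct the constraint sets. Put
$$
\theta=\frac1{32N},\qquad\kappa=\frac\theta8,\qquad d_0=\lceil4\kappa^{-2}N\ln K\rceil .
$$
Two independent uniform vectors in $\{\pm d_0^{-1/2}\}^{d_0}$ have inner product exceeding $\kappa$ in absolute value with probability at most $2e^{-d_0\kappa^2/2}$. By a union bound, $\mathbb R^{d_0}$ contains $K^N$ unit vectors whose pairwise inner products lie in $[-\kappa,\kappa]$.

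Take $N+1$ mutually orthogonal copies of $\mathbb R^{d_0}$, one for each depth. Assign distinct vectors $e_w$ of this kind to the nodes of each depth, in the corresponding copy. Set $d_w=e_{w^-}-e_w$. The total dimension is $O(N^4\ln K)$.

A *flow* $\mu$ lists the probabilities $\mu_w$ that a random root-to-leaf path, with some given law, visits $w$. For $w\ne o$, let $\mu'_w=\mu_{w^-}-\mu_w$. This is the probability of visiting $w^-$ and avoiding $w$. Define
$$
X=Y=\Big\{\sum_w\mu_we_w:\ \mu\text{ is a flow}\Big\}.
$$
This polytope lies in the ball of radius $\sqrt{N+1}$. From now on, $\mu$ and $\nu$ denote any flows representing $x$ and $y$, respectively.

Each depth carries total mass one, so
$$
|\langle e_w,x\rangle-\mu_w|\le\kappa.\tag{2}
$$
For $w\ne o$, define
$$
a_w(x)=\langle d_w,x\rangle+2\kappa,\qquad b_w(y)=\langle e_w,y\rangle+\kappa,\qquad r_w(y)=(\langle e_w-d_w,y\rangle-\theta)_+ .
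$$
By (2),
$$
\mu'_w\le a_w(x)\le\mu'_w+\theta/2,\qquad \nu_w\le b_w(y)\le\nu_w+\theta/4,\tag{3}
$$
$$
(\nu_w-\nu'_w-2\theta)_+\le r_w(y)\le(\nu_w-\nu'_w-\theta/2)_+ .\tag{4}
$$

Call an array $(c_w)$ *$A$-bounded* if $\sum_wc_w^2\le A^2$ and the sum of $|c_w|$ over each depth is at most $A$. Unspecified entries are zero. The sum of an $A$-bounded and an $A'$-bounded array is $(A+A')$-bounded. Call the array *thin* if $c_o=0$ and at most one child of each node has a nonzero entry.

**Lemma 5.2:** (i) If $(c_w)$ is $A$-bounded, then $|\sum c_we_w|\le2A$. If it is also thin, then $|\sum c_wd_w|\le4A$.

(ii) If $(c_w)$ is thin and $|c_w|\le\tilde c_{w^-}$ for an $A$-bounded array $(\tilde c_v)$, then $(c_w)$ is $A$-bounded.

*Proof:* Expanding the square gives $|\sum c_we_w|^2\le A^2+\kappa(N+1)A^2\le4A^2$. The other claims hold because $w\mapsto w^-$ is injective on the support of a thin array. $\square$

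The next lemma lists the bounded arrays that we need.

**Lemma 5.3:** Let $\mu$ and $\nu$ be flows.

(i) The array $\zeta_w=\min\{\theta,\mu_w+\nu_w\}$ is $2$-bounded.

(ii) The arrays $\chi_w=\min\{\nu_w,\nu'_w\}$, for $w\ne o$, and $\psi_v=\min_{w:\,w^-=v}\nu'_w$, for $v$ not a leaf, are $1$-bounded.

(iii) $\sum_{w\in T_\ell\cap W_\ell}\mu'_w\le1$ for $\ell=1,2$.

(iv) Let $F=\{w\ne o:\nu_w-\nu'_w>\theta/2\}$. The array $(\mu'_w)_{w\in F}$ is thin and $\sqrt{\log_2(128N)}$-bounded.

*Proof:* In (i), (ii) and (iv), the bounds on the sums over one depth follow from the unit mass of each depth. We check the remaining claims.

(i) We have $\sum\zeta_w^2\le2\theta(N+1)\le1$.

(ii) By telescoping,
$$
\sum_{w\ne o}\nu_w\nu'_w=\sum_{v\text{ not a leaf}}\Big(\nu_v^2-\sum_{w^-=v}\nu_w^2\Big)\le1 .
$$
It remains to note that $\chi_w^2\le\nu_w\nu'_w$ and $\psi_v^2\le\nu_v\psi_v\le\sum_{w^-=v}\nu_w\nu'_w$.

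(iii) The terms are the probabilities of the disjoint events that the random path leaves $T_\ell$ immediately after $w^-$.

(iv) A node $w\in F$ carries more than half of the $\nu$-mass of its parent, so the array is thin. Fix a root-to-leaf path, and consider those of its nodes that have a child in $F$ off the path. Each such node has $\nu$-mass above $\theta/2$, and the next node on the path has less than half of that mass. There are therefore at most $1+\log_2(2/\theta)=\log_2(128N)$ such nodes. Averaging over paths with flow $\mu$ gives
$$
\sum_{w\in F}(\mu'_w)^2\le\sum_{w\in F}\mu'_w\le\log_2(128N).\qquad\square
$$

We now define the correction terms. For $a,b\ge0$, let
$$
h(a,b)=\begin{cases}(a-\theta)\,b,&a>\theta,\\ (a-\theta)(b-\theta)_+,&a\le\theta.\end{cases}
$$
This function is continuous. It is convex in $a$, since its slope increases from $(b-\theta)_+$ to $b$. It is concave in $b$ in both cases. Moreover,
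$$
h(a,b)\ge(a-\theta)b,\qquad h(a,b)\le0\ \text{ if }a\le\theta,\qquad h(a,b)\ge0\ \text{ if }b\le\theta.\tag{5}
$$
For a set $I$ of non-root nodes and for $\ell=1,2$, define
$$
G_I(x,y)=\sum_{w\in I}a_w(x)\,r_w(y),\qquad H_\ell(x,y)=\sum_{w\in T_\ell\cap W_\ell}h\big(a_w(x),b_w(y)\big),
$$
$$
P_\ell=H_\ell-G_{W_{3-\ell}\setminus T_\ell}.
$$
By (3), $a_w$ and $b_w$ are nonnegative affine functions on $X$. Hence $G_I$ is nonnegative, affine in $x$ and convex in $y$. It follows that $P_\ell$ is convex-concave on $X\times Y$. Of the two pointer maps, $P_\ell$ depends only on $\sigma_\ell$.

Let $y^{[j]}$ be the component of $y$ in the $j$-th copy of $\mathbb R^{d_0}$, and set
$$
J_\ell\,y=\sum_{1\le j\le N,\ j\equiv\ell\ (\mathrm{mod}\,2)}\big(y^{[j-1]}-y^{[j]}\big).
$$
The linear map $J_\ell$ is symmetric and has norm one. For $y\in Y$,
$$
J_\ell\,y=\sum_{w\in W_\ell}\nu_wd_w,\qquad (J_1+J_2)y=y^{[0]}-y^{[N]}=O(1).\tag{6}
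$$

Let $\nabla_1$ and $\nabla_2$ denote the gradients in the first and second arguments. We compute them term by term, taking the derivative of $(a)_+$ at $0$ to be $0$ and using the second formula for $h$ at $a=\theta$. Along a segment in $X$ or in $Y$, each of the functions above is continuous and piecewise affine, and these gradients give its derivative at all but finitely many points. Bounds on them are therefore Lipschitz bounds.

The following lemma is the key estimate. The vector $J_{3-\ell}\,y$ can have norm of order $\sqrt N$. The lemma says that it accounts for all of the large slope of $P_\ell$, whatever $\sigma_\ell$ is.

**Lemma 5.4:** On $X\times Y$, for $\ell=1,2$,
$$
\nabla_1G_{W_\ell}(x,y)=J_\ell\,y+O(1),\qquad\nabla_2G_{W_\ell}(x,y)=O(\sqrt{\ln N}),
$$
$$
\nabla_1P_\ell(x,y)=-J_{3-\ell}\,y+O(1),\qquad\nabla_2P_\ell(x,y)=O(\sqrt{\ln N}).
$$

*Proof:* We proceed in three steps.

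*Step 1: the terms $G_I$.* Suppose $I$ is the set of all children of the nodes in some set $I^-$. Both $W_\ell$ and $W_{3-\ell}\setminus T_\ell$ have this form. By (4),
$$
0\le\nu_w-r_w(y)\le\min\{\nu_w,\nu'_w+2\theta\}\le\chi_w+2\zeta_w .
$$
The heaviest child $w$ of a node $v$ satisfies $\nu_w-\nu'_w=\nu_v-2\psi_v$. Thus (4) also gives
$$
0\le\nu_v-\sum_{w^-=v}r_w(y)\le\min\{\nu_v,2\psi_v+2\theta\}\le2\psi_v+2\zeta_v .
$$
Since $\nabla_1G_I=\sum_{w\in I}r_wd_w$,
$$
\sum_{w\in I}\nu_wd_w-\nabla_1G_I=\sum_{v\in I^-}\Big(\nu_v-\sum_{w^-=v}r_w\Big)e_v-\sum_{w\in I}(\nu_w-r_w)e_w .
$$
Lemmas 5.2 and 5.3 (i), (ii) now yield
$$
\nabla_1G_I=\sum_{w\in I}\nu_wd_w+O(1).\tag{7}
$$

Next, $\nabla_2G_I$ is the sum of $a_w(x)(e_w-d_w)$ over those $w\in I$ with $r_w(y)>0$. By (4), these nodes lie in $F$, so no two are siblings and each has $\zeta_w\ge\theta/2$. By (3), $0\le a_w(x)\le\mu'_w+\zeta_w$ for them. Lemmas 5.2 and 5.3 (i), (iv) give
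$$
\nabla_2G_I=O(\sqrt{\ln N}).\tag{8}
$$
Together with (6), this proves the claims about $G_{W_\ell}$.

*Step 2: the terms $H_\ell$.* Every array supported on $T_\ell\cap W_\ell$ is thin. Fix a node $w$ in this set, and write $a=a_w(x)$, $b=b_w(y)$. We claim that
$$
|\partial_ah-\nu_w|\le\zeta_{w^-},\qquad|\partial_bh|\le\mu'_w+2\zeta_{w^-}.\tag{9}
$$

Suppose $a>\theta$. Then (3) gives $\mu_{w^-}\ge\mu'_w>\theta/2$, so $\zeta_{w^-}\ge\theta/2$. Here $\partial_ah=b$ is within $\theta/4$ of $\nu_w$, and $0<\partial_bh=a-\theta\le\mu'_w$.

Suppose $a\le\theta$. Then $\partial_ah=(b-\theta)_+$ lies between $(\nu_w-\theta)_+$ and $\nu_w$. It therefore differs from $\nu_w$ by at most $\min\{\theta,\nu_w\}\le\zeta_{w^-}$. Also $|\partial_bh|\le\theta$, and $\partial_bh=0$ unless $b>\theta$. In the latter case $\nu_w>3\theta/4$, so $2\zeta_{w^-}\ge\theta$.

This proves (9). By Lemmas 5.2 and 5.3 (i), (iii),
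$$
\nabla_1H_\ell=\sum_{w\in T_\ell\cap W_\ell}\nu_wd_w+O(1),\qquad\nabla_2H_\ell=O(1).\tag{10}
$$

*Step 3: cancellation.* The bound on $\nabla_2P_\ell$ follows from (8) and (10). From (6), (7) and (10),
$$
\nabla_1P_\ell+J_{3-\ell}\,y=\sum_{w\in T_\ell\setminus\{o\}}\nu_wd_w+O(1).
$$
Collecting the coefficient of each vector $e_v$ and using conservation of flow, we obtain
$$
\sum_{w\in T_\ell\setminus\{o\}}\nu_wd_w=e_o-\sum_{w\in T_\ell\cap W_\ell}\nu'_w\,e_{w^-}-\sum_{\text{leaves }w\in T_\ell}\nu_we_w .
$$
By Lemma 5.3 (iii), the right-hand side has norm at most $3$. $\square$

The hard game is
$$
U(x,y)=S(x,y)+P_1(x,y)-P_2(y,x),\qquad S(x,y)=\langle x,J_2y\rangle+\frac{|x|^2-|y|^2}{32(N+1)}.\tag{11}
$$
It is strictly convex-concave, and $S$ does not depend on the pointer maps. The last lemma shows that an approximate equilibrium reveals $\pi_N$.

**Lemma 5.5:** If $\operatorname{Gap}(x,y)\le1/8$ in the game (11), then $\pi_N$ is the unique leaf $w$ with $\langle e_w,x\rangle\ge3/4$.

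*Proof:* Let $p=\sum_{j=0}^Ne_{\pi_j}$, which is represented by the flow concentrated on $\pi$.

For this flow, $\mu'_w=0$ at every $w\in T_\ell\cap W_\ell$, because $w^-\in\pi$ implies $w\in\pi$ for such $w$. Hence $a_w(p)\le\theta/2$. By (5) and $G_I\ge0$,
$$
P_\ell(p,y)\le0\qquad\text{for all }y.\tag{12}
$$

For $w\notin\pi$, we have $r_w(p)=0$ and $b_w(p)\le\theta/4$. Since $\pi\subset T_\ell$, the $G$-term of $P_\ell(x,p)$ vanishes. By (5), the $h$-terms off $\pi$ are nonnegative. For each of the $N/2$ nodes $w\in\pi\cap W_\ell$, we have $b_w(p)=1+\kappa$, so (5) gives
$$
h\big(a_w(x),b_w(p)\big)\ge a_w(x)-2\theta\ge\langle d_w,x\rangle-2\theta .
$$
Therefore
$$
P_\ell(x,p)\ge\langle x,J_\ell\,p\rangle-\theta N\qquad\text{for all }x.\tag{13}
$$

We now use (12), (13), the symmetry of $J_2$, and $|p|^2=N+1$ to get
$$
\operatorname{Gap}(x,y)\ge U(x,p)-U(p,y)\ge\langle x,(J_1+J_2)p\rangle-2\theta N-\frac1{16}=\frac78-\langle e_{\pi_N},x\rangle .
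$$
Thus $\langle e_{\pi_N},x\rangle\ge3/4$. By (2), every other leaf $w$ has $\langle e_w,x\rangle\le1/4+2\kappa<3/4$. $\square$

### B. Proof of Theorem 4.1

In this subsection, $X$ and $Y$ are arbitrary sets satisfying **A1**. The set $Z=X\times Y$ has diameter at most $\sqrt8R\le3R$. In $D$ steps, each agent can deliver one labelled vector to all the others. Vectors are rounded to fixed finite nets of the precisions specified below, which gives the stated values of $B$. We write $z=(x,y)$ and let $u=(u_1,u_2)\in Z$ be arbitrary.

(i) All agents keep a common point $z(s)\in Z$. At this point they choose subgradients $q_i$ of $f_i$ in $x$ and supergradients $q_j$ of $g_j$ in $y$, with norms at most $L_i$ and $L_j$. Let $q(s)=(\sum_iq_i,-\sum_jq_j)$. By **A2**,
$$
U(x(s),u_2)-U(u_1,y(s))\le\langle q(s),z(s)-u\rangle .
$$
The agents flood their vectors with precision $\varepsilon/(6nR)$. They obtain a common $\tilde q(s)$ with $|\tilde q(s)-q(s)|\le\varepsilon/(6R)$ and $|\tilde q(s)|\le2L$.

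Let $z(s+1)$ be the projection of $z(s)-\gamma\tilde q(s)$ onto $Z$. Then
$$
\langle q(s),z(s)-u\rangle\le\frac{|z(s)-u|^2-|z(s+1)-u|^2}{2\gamma}+2\gamma L^2+\frac\varepsilon2 .
$$
Take $T=\lceil144Q^2\rceil$ and $\gamma=R/(L\sqrt T)$, and sum over $0\le s<T$. By convexity-concavity, the average iterate has gap at most $6LR/\sqrt T+\varepsilon/2\le\varepsilon$.

(ii) For $i\in\mathcal V_1$, put $\Phi_i(z,u)=f_i(x,u_2)-f_i(u_1,y)$, so that $\operatorname{Gap}(z)=\max_u\sum_i\Phi_i(z,u)$. Let $\Lambda=3M$, and choose weights $p_i>0$ with sum one such that $L_i+M_i\le\Lambda p_i$. Then $\Phi_i(\cdot,u)/p_i$ is convex and $\Lambda$-Lipschitz. Set
$$
\rho=\Lambda/R,\qquad T=\lceil15MR/\varepsilon\rceil,\qquad\eta=R/(20T^2).
$$

Start from a common $z(0)\in Z$ and from $\lambda_i(0)=(\lambda_i^x(0),\lambda_i^y(0))=0$. At iteration $s$, agent $i$ computes the saddle point on $Z$ of
$$
\frac{f_i(x,y)}{p_i}+\langle\lambda_i^x(s),x\rangle-\langle\lambda_i^y(s),y\rangle+\frac\rho2|x-x(s)|^2-\frac\rho2|y-y(s)|^2 .
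$$
It floods a point $z_i(s+1)\in Z$ within distance $\eta$ of that saddle point. All agents then set
$$
z(s+1)=\sum_ip_iz_i(s+1),\qquad\lambda_i(s+1)=\lambda_i(s)+\rho\big(z_i(s+1)-z(s+1)\big).
$$
Thus $\sum_ip_i\lambda_i(s)=0$ and $|\lambda_i(s)|\le3\Lambda s$. The optimality conditions of the local problem give
$$
\frac{\Phi_i(z_i(s+1),u)}{p_i}\le\big\langle\lambda_i(s)+\rho(z_i(s+1)-z(s)),\,u-z_i(s+1)\big\rangle+\frac{\Lambda R}{2T}.\tag{14}
$$
The last term covers the rounding error, which is at most $\eta(\Lambda+3\Lambda T+6\rho R)$.

The first vector in the inner product equals $\lambda_i(s+1)+\rho(z(s+1)-z(s))$. Hence the $p_i$-weighted sum of these inner products is
$$
-\frac1\rho\sum_ip_i\langle\lambda_i(s+1),\lambda_i(s+1)-\lambda_i(s)\rangle+\rho\langle z(s+1)-z(s),u-z(s+1)\rangle .
$$
This is at most $E(s)-E(s+1)$, where $E(s)=\frac1{2\rho}\sum_ip_i|\lambda_i(s)|^2+\frac\rho2|u-z(s)|^2$.

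Let $\bar z_i$ and $\bar z$ be the averages of $z_i(s)$ and $z(s)$ over $1\le s\le T$. Then $\bar z_i-\bar z=\lambda_i(T)/(\rho T)$. Summing (14), and using $E(0)\le4\Lambda R$, convexity and the Lipschitz bound, we find
$$
\sum_i\Phi_i(\bar z,u)\le\frac{9\Lambda R}{2T}+\frac1{\rho T}\sum_ip_i\Big(\Lambda|\lambda_i(T)|-\frac12|\lambda_i(T)|^2\Big)\le\frac{5\Lambda R}T\le\varepsilon .
$$
Every agent outputs its component of $\bar z$. $\square$

### C. Proof of Theorem 4.2

The proof has three steps.

*Step 1: the two decompositions.* Let $\mathcal A$ and $\mathcal B$ be the pairs in the definition of the delay. Define
$$
\begin{aligned}
f_{i_A}(x,y)&=S(x,y)+P_1(x,y),& f_{i_B}(x,y)&=-P_2(y,x),\\
g_{j_A}(x,y)&=P_1(x,y),& g_{j_B}(x,y)&=S(x,y)-P_2(y,x).
\end{aligned}
$$
All other agents receive the zero function. Both subnetworks then have the sum (11), and every local function is convex-concave. The functions in $\mathcal A$ depend only on $\sigma_1$, and those in $\mathcal B$ only on $\sigma_2$.

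The quadratic part of $S$ has gradient $O(1)$. By Lemma 5.4 and (6),
$$
\begin{aligned}
\nabla_xf_{i_A}&=J_2y-J_2y+O(1)=O(1),&\nabla_xf_{i_B}&=O(\sqrt{\ln N}),\\
\nabla_yg_{j_B}&=J_2x+J_1x+O(1)=O(1),&\nabla_yg_{j_A}&=O(\sqrt{\ln N}).
\end{aligned}
$$
The gradients in the opposing variables are $O(\sqrt N)$, since $|J_\ell x|,|J_\ell y|\le\sqrt{N+1}$. Hence, for an absolute constant $C_0$, each of the four functions is $C_0\sqrt{\ln N}$-Lipschitz in its own variable and $C_0\sqrt N$-Lipschitz in the opposing one.

*Step 2: scaling.* Dilate $X$ and $Y$ by the factor $R/\sqrt{N+1}$, and multiply all function values by $8\varepsilon$. Then **A1** and **A3** hold, and a gap of $1/8$ becomes a gap of $\varepsilon$. Assumptions **A2** and **A4** hold provided that
$$
16C_0\sqrt{(N+1)\ln N}\le Q,\qquad16C_0(N+1)\le MR/\varepsilon.\tag{15}
$$

Let $N$ be the largest even integer not exceeding $c_0\min\{MR/\varepsilon,\,Q^2/\ln Q\}$. For a small absolute constant $c_0$ and a large enough $C$ in (1), we have $4\le N\le Q^2$, and (15) holds. Choose
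$$
K=(Nn\Delta B)^6,\qquad\beta=2n\Delta B+N\lceil\log_2K\rceil .
$$
Clearly $K\le2^\beta$. Writing $\omega=Nn\Delta B$, we have $\omega\ge4N\ge16$, and so
$$
24\beta N^3\le3\omega^3+\omega^4(6\log_2\omega+1)\le K .
$$
Thus Lemma 5.1 applies. By (1), the dimension $O(N^4\ln K)$ is at most $m_1$ and $m_2$. Any additional coordinates are set to zero. Our family consists of these games for all pairs $(\sigma_1,\sigma_2)$.

*Step 3: simulation.* Suppose an algorithm solves every game of the family in $t$ steps. Draw $\sigma_1$ and $\sigma_2$ independently and uniformly. Fix a value of the shared random string for which the success probability is at least $2/3$.

Party 1 knows the inputs of all agents outside $\mathcal B$, and party 2 knows the inputs of all agents outside $\mathcal A$. They simulate each block $[s\Delta,(s+1)\Delta)$ in two rounds. Assume inductively that both know all messages sent before the block.

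By the definition of the delay, the messages sent by $\mathcal A$ during the block do not depend on those sent by $\mathcal B$ during the block. Party 1 can therefore compute them, by running the block with arbitrary strings in place of the messages of $\mathcal B$. It sends them to party 2. Party 2 can now run the block correctly, and it returns the messages of $\mathcal B$. Each transmission has at most $2n\Delta B$ bits. Both parties can then reconstruct all messages of the block.

After the last block, party 1 computes the output of agent $i_A$. In one more round it announces the leaf identified by Lemma 5.5. This leaf equals $\pi_N$ with probability at least $2/3$. Lemma 5.1 therefore forces $2\lceil t/\Delta\rceil+1>N-1$. Since $N$ is even, $\lceil t/\Delta\rceil\ge N/2$, and
$$
t>(N/2-1)\Delta\ge N\Delta/4 .
$$
The choice of $N$ gives the stated bound. $\square$

### D. Proof of Theorem 4.3

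We keep the game (11) and decompose it differently:
$$
\begin{aligned}
f_{i_A}(x,y)&=G_{W_2}(x,y)+P_1(x,y),\\
f_{i_B}(x,y)&=S(x,y)-G_{W_2}(x,y)-P_2(y,x),\\
g_{j_A}(x,y)&=S(x,y)+G_{W_1}(y,x)+P_1(x,y),\\
g_{j_B}(x,y)&=-G_{W_1}(y,x)-P_2(y,x).
\end{aligned}
$$
Both sums equal $U$. The functions $G_{W_\ell}$ do not involve the pointer maps, so $\mathcal A$ and $\mathcal B$ again depend only on $\sigma_1$ and $\sigma_2$, respectively. Since $G_{W_\ell}$ is affine in its first argument, each $f_i$ is convex in $x$ and each $g_j$ is concave in $y$.

By Lemma 5.4,
$$
\nabla_1(G_{W_{3-\ell}}+P_\ell)=O(1),\qquad\nabla_2(G_{W_{3-\ell}}+P_\ell)=O(\sqrt{\ln N}).
$$
Hence $f_{i_A}$ and $g_{j_B}$ are $O(\sqrt{\ln N})$-Lipschitz in both variables. So is $U$, by Step 1 of Section V.C. The same then holds for $f_{i_B}=U-f_{i_A}$ and $g_{j_A}=U-g_{j_B}$.

After enlarging $C_0$, the first inequality in (15) alone ensures **A2** and **A4** with $M=L$. We may thus take $N$ to be the largest even integer not exceeding $c_0Q^2/\ln Q$. The rest of Steps 2 and 3 applies without change. $\square$

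## VI. Examples

The first two examples evaluate the bounds on fixed and switching graphs. The third illustrates the construction.

*Example 6.1:* Take two copies of any fixed strongly connected digraph of diameter $\delta\ge1$, and join corresponding agents in both directions. This is the topology of the identical subnetworks considered in [1]. It has flooding time $\delta+1$. Taking $\mathcal B$ and $\mathcal A$ to be the copies of two nodes at distance $\delta$ shows that it has delay $\delta$.

Under **A1**–**A3** and (1), the optimal number of steps lies between constant multiples of $\delta Q^2/\ln Q$ and $\delta Q^2$. If all local functions are additively separable, the game reduces to two distributed optimization problems. Applying Theorem 4.1 (ii) to each of them takes only $O(\delta Q)$ steps.

*Example 6.2:* Let each subnetwork be a directed cycle on $n_0\ge2$ agents, whose arcs are present only at steps $k\equiv T_0-1\pmod{T_0}$. Let corresponding agents be joined in both directions at all times. Both subnetworks are uniformly jointly strongly connected, and we may take $\Delta=(n_0-1)T_0$ and $D=\Delta+1$. Under the same assumptions, the optimal number of steps is of order $n_0T_0Q^2$, up to the factor $\ln Q$.

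*Example 6.3:* For illustration only, neglect $\theta$, $\kappa$, $1/K$ and the quadratic term in (11). Then $S(x,y)$ is the probability that independent paths drawn from $x$ and $y$ first differ at an even depth.

Let $x^{\rm odd}$ follow $\pi$, leave it at a uniformly random odd depth, and move uniformly at random from there. Define $x^{\rm even}$ in the same way with even depths. The two flows differ by $2/N$ at $N/2$ nodes of $\pi$, so the two points are at distance $\sqrt{2/N}$. Yet, with $p$ as in Lemma 5.5,
$$
S(x^{\rm odd},p)=0,\qquad S(x^{\rm even},p)=1 .
$$
A slope of this size yields only a lower bound of order $\varepsilon^{-1}$. The correction $P_1(\cdot,p)$ takes the values $1$ and $0$ at these two points, so $S+P_1$ does not distinguish them. Lemma 5.4 shows that this cancellation occurs at every pair of strategies.

## VII. Conclusions

The number of communication steps required by high-dimensional nonsmooth subnetwork zero-sum games was determined up to one logarithmic factor, for arbitrary randomized algorithms on networks whose delay and flooding time are comparable. The $\varepsilon^{-1}$ rate of distributed optimization is attainable when both the curvature and the slope of the local functions in the opposing variable are controlled. If either condition is dropped, the subgradient rate $\varepsilon^{-2}$ is essentially optimal. It remains open whether the logarithm can be removed, whether the dimension in (1) can be substantially reduced, and whether the polytopes in Theorem 4.3 can be replaced by Euclidean balls.
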